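# Non-Monotone Submodular Maximization with a Linear Optimization Oracle Loses a Superlinear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can a non-negative submodular function on $n$ elements be maximized if the feasible sets are accessible only through a linear optimization oracle? Bruggmann and Zenklusen proved that polynomially many oracle calls entail a loss of almost $\sqrt n$. We show that for non-monotone functions and arbitrary feasibility families, the loss exceeds the size of the ground set. For every fixed $d\geq 2$, any randomized algorithm with $n^d$ calls loses a factor of $n^{1+\Omega(1/\log d)}$, even on an explicitly given cut function of a directed hypergraph. Conversely, polynomially many calls always suffice to lose only $O(n^{3/2})$.

For three subclasses, we determine the optimal loss with $q$ calls up to a constant factor, for all $n^3\le q\le 2^n$. It is $\Theta(\sqrt{n/\log q})$ for monotone functions, and the same for down-closed families. For cut functions of explicitly given directed graphs, it is $\Theta(n/\log q)$. In particular, the monotone hardness bound of Bruggmann and Zenklusen can be improved by a factor of order $\sqrt{\log n}/\log\log n$, and no further.

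## 1 Introduction

Let $E$ be a set of $n$ elements, $\mathcal F\subseteq 2^E$ a non-empty family of *feasible* sets, and $f\colon 2^E\to\mathbb R_{\ge0}$ a *submodular* function, meaning that $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'\subseteq E$. Constrained submodular function maximization is the problem

$$\max_{S\in\mathcal F} f(S). \tag{CSFM}$$

We call $f$ *monotone* if adding elements never decreases it, and $\mathcal F$ *down-closed* if subsets of feasible sets are feasible.

We study how much it helps to be able to maximize linear functions over $\mathcal F$. An algorithm may evaluate $f$ on any set. Its only access to $\mathcal F$ is a *linear optimization oracle*, which receives $w\in\mathbb R^E$ and returns some maximizer of $w(S)=\sum_{e\in S}w(e)$ over $\mathcal F$. A *call* always means a call to this oracle. Membership tests are included in the model, since one call with weights $\pm1$ decides whether a given set is feasible.

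An algorithm has *approximation ratio* $\rho$, or *loses* a factor $1/\rho$, if it always outputs a feasible set and the expected value of this set is at least $\rho$ times the optimum, however the oracle breaks ties.

### 1.1 Background

Over down-closed polytopes, linear optimization suffices to maximize the multilinear extension of $f$ within a constant factor [4, 6]. Bruggmann and Zenklusen [3, Theorem 3] showed that this does not carry over to CSFM itself. With polynomially many calls, the ratio is
$$O\Big(\frac{\log n}{\sqrt n\,\log\log n}\Big),$$
even for monotone $f$ and down-closed $\mathcal F$. We know of no stronger hardness result in this model, with or without these two assumptions.

Two results on approximating submodular functions yield algorithms in the model. Goemans, Harvey, Iwata, and Mirrokni [10] approximate a monotone $f$ within $O(\sqrt n\log n)$ by the square root of a linear function, which a single call maximizes. Devanur, Dughmi, Schwartz, Sharma, and Singh [7] approximate any non-negative submodular $f$ with $f(\emptyset)=f(E)=0$ within $n^2/4$ by a directed cut function. Their proof shows that one loses $O(n^2)$ by asking, for each pair $u,v$, for a feasible set that contains $u$ and avoids $v$. The loss for general CSFM was thus between roughly $\sqrt n$ and $n^2$.

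Families that are not down-closed cause difficulties in other models as well. Vondrák [15] ruled out constant ratios for non-monotone functions over matroid bases with subexponentially many value queries. Chekuri, Rohwedder, Singer, Vondrák, and Zenklusen [5] recently proved conditional, nearly logarithmic hardness for monotone functions over bipartite perfect matchings. The quantity $\sqrt{n/\log n}$, which appears below, is also the threshold for estimating the diameter of a convex body from an oracle [2], and a lower bound for approximating a submodular function everywhere [14].

### 1.2 Main results and techniques

A *directed hypergraph* on $E$ is a collection of *hyperarcs* $(A,B)$, where the *tail* $A$ and the *head* $B$ are disjoint subsets of $E$. Its *cut function* maps $S$ to the number of hyperarcs with $A\cap S\neq\emptyset$ and $B\setminus S\ne\emptyset$. Such functions are non-negative and submodular. Our main result shows that they force a superlinear loss.

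**Theorem 1.** *Let $d,n\ge2$ be integers and $\varepsilon_d:=1/(40+4\log_2 d)$. Every randomized algorithm for CSFM over arbitrary families that makes at most $n^d$ calls has approximation ratio*
$$O\Big(\frac{d^8\log^5 n}{n^{1+\varepsilon_d}}\Big),$$
*where the hidden constant is absolute. This holds even if $f$ is the cut function of an explicitly given directed hypergraph and computation is unrestricted.*

Hence no algorithm with polynomially many calls has ratio $n^{-1-o(1)}$. Since $d$ may depend on $n$, quasi-polynomially many calls still lose a factor of $n^{1+\Omega(1/\log\log n)}$. On the other hand, the quadratic loss can be avoided.

**Theorem 2.** *For $n$ large enough and $n^3\le q\le2^n$, there is a randomized algorithm for CSFM with at most $q$ calls and approximation ratio $\Omega\big((\frac{\log q}{n})^{3/2}\big)$.*

Theorems 1 and 2 do not match. For the following subclasses, our bounds do.

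**Theorem 3.** *For $n$ large enough and $n^3\le q\le2^n$, the best approximation ratio of a randomized algorithm with at most $q$ calls is:*

*(i) $\Theta\big(\sqrt{\frac{\log q}{n}}\big)$ if $f$ is required to be monotone, or $\mathcal F$ to be down-closed, or both;*

*(ii) $\Theta\big(\frac{\log q}{n}\big)$ if $\mathcal F$ is arbitrary and $f$ is the cut function of an explicitly given directed graph with non-negative arc weights.*

All our algorithms evaluate $f$ a number of times that is polynomial in $q$. Theorem 3 shows that Theorem 1 needs a non-monotone function, a family that is not down-closed, and hyperarcs rather than arcs.

Here is the intuition behind Theorem 1. As in [3], all sets of small value are feasible, and one random set of large value is hidden among them. All tails lie in one half $L$ of the ground set and all heads in the other half $R$. After complementing $R$, a set is rewarded for every hyperarc whose tail and head it both meets.

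Suppose that the hidden set has density $\delta$. A call can force one of its elements $u\in L$ into the solution and spread the remaining weight over the neighbors of $u$. If the hidden set contains a $\delta$-fraction of these neighbors, then some low-value set must cover a $\delta$-fraction too. The hidden set thus gains a factor $1/\delta$ at each of its $\delta n$ elements, for a gap of only $n$.

To get beyond $n$, we use a random set that is *much sparser among the neighbors of its own elements than it is overall*. For a parameter $k$, its overall density is about $(3/8)^k$. Its density in the relevant neighborhoods is $8^{-k}$, and a fixed weighting is very unlikely to raise this above $(3/16)^k$. This gains a further factor of about $2^k$. Large vertex sets that span few, evenly spread edges are familiar from Ruzsa–Szemerédi graphs [13, 9, 1], which suggested the construction. Our additional requirement is that the location of these edges be unpredictable.

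### 1.3 Organization of the paper

Section 2 collects standard tools. Section 3 gives the algorithms for Theorems 2 and 3. Section 4 proves the hardness parts of Theorem 3 and then Theorem 1.

## 2 Preliminaries

Logarithms without a base are natural. We write $w^+$ for the coordinatewise positive part of $w$.

Let $\varphi$ be submodular on a finite set $X$. If $\varphi$ is non-negative, then it is subadditive. If $\varphi(\emptyset)=0$ and $e_1,e_2,\dots$ is an ordering of $X$, then the *greedy vector*
$$w(e_i):=\varphi(\{e_1,\dots,e_i\})-\varphi(\{e_1,\dots,e_{i-1}\})$$
satisfies, by diminishing marginal values,
$$w(X)=\varphi(X)\qquad\text{and}\qquad w(S)\le\varphi(S)\quad\text{for all }S\subseteq X. \tag{1}$$

We use the following inequality of Feige, Mirrokni, and Vondrák [8, Lemma 2.2], valid for every submodular $\varphi$. If $X_p$ contains each element of $X$ independently with probability $p$, then
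$$\mathbb E[\varphi(X_p)]\ge(1-p)\,\varphi(\emptyset)+p\,\varphi(X). \tag{2}$$

For $c\in\mathbb R_{\ge0}^X$, the *convolution* of $\varphi$ with $c$ (see [12]) is
$$\varphi_c(S):=\min_{A\subseteq S}\big(\varphi(A)+c(S\setminus A)\big).$$
It is submodular: if $A,A'$ attain the minima for $S,S'$, use $A\cup A'$ for $S\cup S'$ and $A\cap A'$ for $S\cap S'$. Evaluating it is a submodular minimization problem, which takes polynomially many evaluations of $\varphi$ [11].

Finally, let $Y$ be a sum of independent random variables with values in $[0,1]$. From $e^y\le1+2y$ on $[0,1]$ we get $\mathbb E[e^Y]\le e^{2\mathbb E[Y]}$, and hence
$$\Pr\big[Y>2\,\mathbb E[Y]+\sigma\big]\le e^{-\sigma}\qquad\text{for all }\sigma\ge0. \tag{3}$$

## 3 Approximation algorithms

In this section, $T$ is an optimal solution and $\mathsf{OPT}:=f(T)$.

### 3.1 Monotone functions and down-closed families

The next lemma, with $Q=\lfloor q/2\rfloor$, gives the algorithm for Theorem 3(i).

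**Lemma 4.** *Let $n$ be large enough, $|E|\le n$, and let $Q$ be an integer with $n\le Q\le2^n$. If $f$ is monotone or $\mathcal F$ is down-closed, then with $2Q$ calls one can find a feasible set that, with probability at least $1/2$, has value at least $\frac1{256}\sqrt{\frac{\log Q}{n}}\cdot\mathsf{OPT}$.*

*Proof.* Put $p:=\frac1{32}\sqrt{(\log Q)/n}\le\frac12$ and $\nu:=p\cdot\mathsf{OPT}$. We collect feasible candidates and return the best one. The target value is $\nu/8$.

First, one call per element $e$ finds a feasible set containing $e$, if there is one. Let $M$ be the largest value $f(\{e\})$ among the elements that lie in a feasible set, with $M=0$ if there are none. If $f$ is monotone, the returned sets are candidates. If $\mathcal F$ is down-closed, we take $\emptyset$ and the feasible singletons. Either way, some candidate has value at least $\max\{M,f(\emptyset)\}$.

We may therefore assume $\max\{M,f(\emptyset)\}<\nu$. Then $T\neq\emptyset$, and $M\le\mathsf{OPT}\le nM$ by subadditivity. From now on, we redefine $f(\emptyset):=0$. This preserves non-negativity, submodularity, monotonicity if present, and the optimality of $T$.

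We perform $Q$ independent trials of the following form.

1. Choose $V$ uniformly from $\{2^iM : i=0,\dots,\lfloor\log_2n\rfloor\}$, and set $\mu:=V/(4pn)$.
2. Let $X$ contain each element independently with probability $p$. Independently for each $e\in E$, draw $c(e)$ from the exponential distribution with mean $\mu$.
3. Let $w$ be a greedy vector of $f_c$ on $X$, extended by zeros. Call the oracle with $w^+$ to obtain $S$, and let $S':=\{e\in S:w(e)>0\}$.
4. Add $S$ to the candidates if $f$ is monotone, and $S'$ otherwise.

By (1) and the optimality of $S$ for $w^+$, the new candidate has value at least
$$f(S')\ge f_c(S')\ge w(S')=w^+(S)\ge w(T\cap X)\ge f_c(X)-f_c(X\setminus T). \tag{4}$$
With probability at least $1/(1+\log_2n)$, we have $V\le\mathsf{OPT}<2V$. We condition on this choice of $V$.

Let $a$ be a greedy vector of $f$ on $T$, extended by zeros. For $e\in T$, we have $a(e)\le f(\{e\})\le M$. We also have $a(e)\ge f(T)-f(T\setminus\{e\})\ge0$, either by monotonicity or because $T\setminus\{e\}$ is feasible. Let $\bar c$ agree with $a$ on $T$ and with $c$ elsewhere, and define
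$$Z:=f_{\bar c}(X)-f_{\bar c}(X\setminus T).$$

*Claim. With probability at least $1/512$, both $Z\ge\nu/8$ and $a(X)\le32\nu$.*

To prove the claim, note that (1) gives $f_{\bar c}(T)\geq a(T)=\mathsf{OPT}$. Moreover, $f_{\bar c}$ is non-negative and $f_{\bar c}(X\setminus T)\le c(X\setminus T)$. For fixed $c$, we apply (2) first to the random set $X\cap T$ and then to $X\setminus T$. This yields
$$\mathbb E[Z]\ \ge\ p\cdot\mathbb E\big[f_{\bar c}(X\cup T)-f_{\bar c}(X\setminus T)\big]\ \ge\ p\big((1-p)\,\mathsf{OPT}-pn\mu\big)\ \ge\ \frac\nu4 .$$
The definition of the convolution implies $Z\le a(X)$. The variable $a(X)$ has mean $\nu$ and variance at most $pM\cdot\mathsf{OPT}\le\nu^2$, so $\mathbb E[a(X)^2]\le2\nu^2$. If $\mathcal E$ denotes the event in the claim, then
$$Z\le\frac\nu8+32\nu\cdot\mathbf 1_{\mathcal E}+\frac{a(X)^2}{32\nu}.$$
Taking expectations gives $\frac14\le\frac18+32\Pr[\mathcal E]+\frac1{16}$, which proves the claim.

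The event $\mathcal E$ depends only on $X$ and on the values of $c$ outside $T$. Fix these such that $\mathcal E$ holds. Then $c(e)\ge a(e)$ holds simultaneously for all $e\in X\cap T$ with probability
$$e^{-a(X)/\mu}\ge e^{-256p^2n}=Q^{-1/4}.$$
When it does, $f_c(X)\ge f_{\bar c}(X)$ and $f_c(X\setminus T)=f_{\bar c}(X\setminus T)$. The right-hand side of (4) is then at least $Z\ge\nu/8$.

Altogether, a trial succeeds with probability at least $Q^{-1/4}/(512(1+\log_2n))$. For large $n$, this is at least $1/Q$. Hence one of the $Q$ trials succeeds with probability at least $1-1/e\ge1/2$. ∎

### 3.2 The general case

We reduce to the monotone case. The reduction extends the argument of Devanur et al. [7], who bound $f(T)$ by the minimum values of sets that separate one element from another. We instead separate a small set from an arbitrary one.

For $A\subseteq E$ and $Y\subseteq E\setminus A$, define
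$$\varphi_A(Y):=\min\{f(C): A\subseteq C\subseteq E\setminus Y\}.$$
This function is non-negative and monotone, and it can be evaluated by submodular minimization. It is also submodular: if $C,C'$ attain the minima for $Y,Y'$, then $C\cap C'$ is admissible for $Y\cup Y'$ and $C\cup C'$ is admissible for $Y\cap Y'$. Furthermore,
$$\varphi_A(E\setminus S)\le f(S)\qquad\text{whenever }A\subseteq S. \tag{5}$$

*Proof of Theorem 2.* Let $Q:=\lfloor q^{1/3}\rfloor\ge n$ and $\ell:=\lfloor\log_2Q\rfloor$. Partition $E$ into $m:=\lceil n/\ell\rceil$ groups $E_1,\dots,E_m$ of size at most $\ell$. For each of the at most $mQ$ sets $A$ that are contained in a group, consider the family
$$\mathcal F_A:=\{E\setminus S: A\subseteq S\in\mathcal F\}.$$
One call decides whether $\mathcal F_A$ is empty. If it is not, then one call maximizes any given linear function $w$ over it: use $-w$ on $E\setminus A$ and a sufficiently large weight on the elements of $A$.

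For each non-empty $\mathcal F_A$, apply Lemma 4 to $\varphi_A$ and $\mathcal F_A$. Return the best complement of a set found in this way. For large $n$, the number of calls is at most $mQ(2Q+1)\le nQ^2\le q$.

For the analysis, let $A_i:=T\cap E_i$, and let $C_i$ attain $\varphi_{A_i}(E\setminus T)$. Since $A_i\subseteq C_i\subseteq T$, the union of the sets $C_i$ is $T$. Subadditivity gives
$$\mathsf{OPT}\le\sum_{i=1}^m\varphi_{A_i}(E\setminus T). \tag{6}$$
One subproblem therefore has optimum at least $\mathsf{OPT}/m$. By Lemma 4 and (5), the expected value of the output is at least
$$\frac1{512\,m}\sqrt{\frac{\log Q}{n}}\cdot\mathsf{OPT}=\Omega\Big(\Big(\frac{\log q}{n}\Big)^{3/2}\Big)\cdot\mathsf{OPT}.\qquad∎$$

If $f$ is the cut function of a given directed graph, let $\varphi_A(Y)$ instead be the total weight of the arcs from $A$ to $Y$. Both (5) and (6) remain true. Since $\varphi_A$ is now linear, one call solves each subproblem exactly. The resulting ratio is $1/m=\Omega((\log q)/n)$, which gives the algorithm for Theorem 3(ii).

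## 4 Hardness of approximation

It suffices to construct instances on at most $n$ elements, since we can add elements that do not affect the objective and lie in no feasible set.

### 4.1 Hiding a feasible set

Let $g\colon2^E\to\mathbb R_{\ge0}$ be monotone with $g(\emptyset)=0$, but not necessarily submodular. Given $\beta\geq0$, we follow [3] in calling the members of the down-closed family
$$\mathcal S:=\{S\subseteq E:g(S)\le\beta\}$$
*standard*. We say that $w\in\mathbb R^E_{\ge0}$ *exposes* a set $T$ if $w(T)>\max_{S\in\mathcal S}w(S)$. The next two lemmas isolate the proof strategy of [3].

**Lemma 5.** *Let $T$ be a random set that each fixed $w\in\mathbb R_{\ge0}^E$ exposes with probability at most $\eta$. If an algorithm with at most $q$ calls maximizes $g$ with ratio $\rho$ over all down-closed families, then*
$$\rho\cdot\mathbb E[g(T)]\le\beta+q\,\eta\,g(E).$$

*Proof.* Fix a deterministic oracle for $\mathcal S$. For the family $\mathcal S\cup2^T$, use an oracle that gives the same answer to $w\in\mathbb R^E$ whenever $w^+$ does not expose $T$. This is valid, because $w$ and $w^+$ have the same maximum over any down-closed family.

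Fix the random choices of the algorithm. On $\mathcal S$, it makes at most $q$ calls, which do not depend on $T$, and it outputs a standard set. With probability at least $1-q\eta$ over $T$, its run on $\mathcal S\cup2^T$ is identical. Its expected value on this random instance is thus at most $\beta+q\eta\,g(E)$, whereas the optimum is at least $g(T)$. ∎

**Lemma 6.** *Let $w\ge0$, let $B_1,\dots,B_m$ be disjoint sets, and let $e_i\in B_i$. Suppose that $\sum_i w(e_i)/w(B_i)\le b$ for an integer $b$, where $0/0:=0$. Then some union of at most $b$ of the sets $B_i$ has weight at least $\sum_iw(e_i)$.*

*Proof.* The vector $y_i:=w(e_i)/w(B_i)$ lies in the integral polytope $\{y\in[0,1]^m:\sum_iy_i\le b\}$. The linear function $\sum_iy_i\,w(B_i)$ attains its maximum over this polytope at a vertex. ∎

*Proof of the hardness in Theorem 3(i).* We use the instance of [3] with different parameters. Take $m:=\lfloor\sqrt{n\log q}\rfloor\le n$ disjoint parts $B_i$, each of size $\lfloor n/m\rfloor\ge n/(2m)$. Let $g(S)$ be the number of parts that $S$ meets, which is a monotone submodular function. Let $T$ consist of one uniformly random element $e_i$ from each part, chosen independently, and set $\beta:=\lceil6\log q\rceil$.

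For $w\ge0$, the sum $\sum_iw(e_i)/w(B_i)$ has mean at most $2m^2/n\le2\log q$. By (3), it exceeds $\beta$ with probability at most $q^{-2}$. If it does not, Lemma 6 shows that $w$ does not expose $T$. Lemma 5 now gives $\rho m\le\beta+m/q$, that is, $\rho=O(\sqrt{(\log q)/n})$. ∎

For non-monotone functions, we need one more tool. Consider a set $P$. Suppose that some standard set contains the heavy elements of $P$ and recovers a fraction of its remaining weight. The next lemma shows that a random subset of $P$ is then hidden.

**Lemma 7.** *Let $w\ge0$, and let $H$ consist of $h$ heaviest elements, with $H=E$ if $|E|\le h$. Let $P\subseteq E$ and $\gamma\in(0,1]$. Suppose that $H$ is standard, and that some standard set $U$ satisfies*
$$P\cap H\subseteq U\qquad\text{and}\qquad w(U\setminus H)\ge\gamma\cdot w(P\setminus H).$$
*If $T$ contains each element of $P$ independently with probability $\gamma/4$, then $w$ exposes $T$ with probability at most $e^{-h/4}$.*

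*Proof.* If $H=E$, or if $H$ contains an element of weight zero, then $w(T)\le w(H)$ always holds. Otherwise, scale $w$ such that its minimum on $H$ is $1$. Then
$$Y:=w(T\setminus H)+\tfrac12|T\cap H|$$
is a sum of independent variables in $[0,1]$, and
$$2\,\mathbb E[Y]\le\frac\gamma2\Big(w(P\setminus H)+\frac h2\Big)\le\frac12w(U\setminus H)+\frac h4 .$$
By (3), we have $2Y\le w(U\setminus H)+h$ with probability at least $1-e^{-h/4}$. In this case,
$$2w(T\setminus H)\le w(U\setminus H)+|H\setminus T|\le w(U\setminus H)+w(H\setminus T).$$
Since $T\cap H\subseteq U$, we also have $2w(T\cap H)\le w(U\cap H)+w(H\cap T)$. The two inequalities add up to $2w(T)\le w(U)+w(H)$, so $w$ does not expose $T$. ∎

To apply these lemmas to cuts, consider a directed hypergraph on $E=L\mathbin{\dot\cup}R$ with all tails in $L$ and all heads in $R$. Define the monotone function
$$g(Z):=\text{number of hyperarcs whose tail and head both meet }Z. \tag{7}$$
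The cut function $f$ satisfies $f(Z\triangle R)=g(Z)$. The map $Z\mapsto Z\triangle R$ changes a linear objective only by flipping signs on $R$ and adding a constant. Hence an algorithm that maximizes $f$ over arbitrary families also maximizes $g$ over arbitrary families, with the same ratio and the same number of calls. We may thus work with $g$.

*Proof of the hardness in Theorem 3(ii).* Assume that $n$ is even, let $|L|=|R|=n/2$, and take all arcs from $L$ to $R$. Then $g(Z)=|Z\cap L|\cdot|Z\cap R|$. Set $h:=\lceil4\log(qn)\rceil$ and $\beta:=hn/2$. Let $T$ contain each element independently with probability $1/8$.

For any $w\ge0$, the sets $H$, $H\cup L$, and $H\cup R$ are standard. The heavier of the last two serves as $U$ in Lemma 7, with $P=E$ and $\gamma=1/2$. Thus $w$ exposes $T$ with probability at most $1/(qn)$. Since $\mathbb E[g(T)]=n^2/256$, Lemma 5 gives $\rho=O(h/n)=O((\log q)/n)$. ∎

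### 4.2 A family of hard hypergraphs

The construction depends on two positive integers $k$ and $t$. Set
$$r:=64t,\qquad s:=8(r+1),\qquad N:=s^{2k},\qquad b:=(3r/16)^k=(12t)^k .$$

**Elements.** Let $L$ and $R$ be disjoint copies of $\{0,\dots,r\}^{2k}\times\mathbb Z_8^{2k}$, so that $|L|=|R|=N$. We call $j$ the *address* of the element $(j,x)$.

**Hyperarcs.** Take an ordered pair of addresses $j,j'$ that differ in exactly $k$ positions, and let $I\subseteq[2k]$ be the set of these positions. For each $y\in\mathbb Z_8^{[2k]\setminus I}$, we introduce the hyperarc with tail and head
$$\{(j,x)\in L: x_i=y_i\text{ for all }i\notin I\}\qquad\text{and}\qquad\{(j',x)\in R: x_i=y_i\text{ for all }i\notin I\}.$$
We call $I$ the *free set* of the hyperarc, and also of its tail and its head. Let $g$ be given by (7).

An element of the tail and the address of the head together determine a hyperarc. Therefore,
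$$g(Z)\le|Z\cap L|\cdot(\text{number of addresses occurring in }Z\cap R), \tag{8}$$
and the same holds with $L$ and $R$ exchanged.

**Stars.** For $u\in L$ and a $k$-subset $I\subseteq[2k]$, exactly $r^k$ hyperarcs with free set $I$ have $u$ in their tail. Their heads form the *star* of $(u,I)$. These heads are disjoint, as there is one for each address that differs from the address of $u$ exactly on $I$. For $u\in R$, the star of $(u,I)$ is defined symmetrically and consists of $r^k$ tails. There are at most $2N\cdot4^k$ stars.

**The planted set.** Choose $z(i,\alpha)\in\mathbb Z_8$ independently and uniformly for all $i\in[2k]$ and $\alpha\in\{0,\dots,r\}$. The *offset* of an element $(j,x)$ is the vector $(x_i-z(i,j_i))_{i\in[2k]}$. The random set $P$ consists of

- the elements of $L$ whose offset has exactly $k$ entries $0$ and no entry $1$, and
- the elements of $R$ whose offset has exactly $k$ entries $1$ and no entry $0$.

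For $u\in P$, let $I(u)$ be the set of the $k$ positions at which the offset of $u$ lies in $\{0,1\}$.

Each tail contains a unique element whose offset is $0$ on the whole free set, and each head contains a unique element whose offset is $1$ on the whole free set. For a tail or head $B$, we call this element *marked* and denote it by $m(B)$. It is defined whether or not it belongs to $P$.

**Lemma 8.** *For every outcome of $z$, the following hold.*

*(i) If a hyperarc with free set $I$ has $u\in P$ in its tail and $v\in P$ in its head, then $I(u)=I(v)=I$. In particular, $u$ and $v$ are the marked elements of this tail and head.*

*(ii) $g(P)\ge b\cdot N\cdot2^k/(2k)$.*

*Proof.* (i) Outside $I$, the elements $u$ and $v$ agree in both components, so their offsets agree there. The offset of $u$ has no entry $1$, and that of $v$ has no entry $0$. The common entries therefore avoid $\{0,1\}$. Hence $I(u),I(v)\subseteq I$, and all three sets have size $k$.

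(ii) Let $u\in P\cap L$. The marked element of any head in the star of $(u,I(u))$ has offset $1$ on $I(u)$ and the same offset as $u$ elsewhere. It thus lies in $P$. By (i), each hyperarc counted by $g(P)$ arises in this way from exactly one $u$, so $g(P)=|P\cap L|\cdot r^k$.

For a fixed address, every offset occurs exactly once in $L$. Hence $|P\cap L|=N\binom{2k}{k}6^k/64^k$, and
$$\frac{g(P)}b=N\binom{2k}k\Big(\frac6{64}\cdot\frac{16}3\Big)^k=N\binom{2k}k2^{-k}\ge\frac{N\,2^k}{2k}.\qquad∎$$

Finally, for a positive integer $h$, set
$$\beta:=h(h+b),$$
and let $T$ contain each element of $P$ independently with probability $1/(4(h+2))$.

### 4.3 Proof of Theorem 1

The theorem rests on the following bound for a single call.

**Lemma 9.** *Each fixed $w\in\mathbb R^{E}_{\ge0}$ exposes $T$ with probability at most*
$$2N\cdot4^k\cdot(3/4)^{tk}+e^{-h/4}.$$

We first derive the theorem and prove the lemma afterwards.

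*Proof of Theorem 1.* Write $\varepsilon:=\varepsilon_d$, and choose $t:=2^9d^2$ and $h:=\lceil4(d+2)\log n\rceil$. Then $s\le2^{19}d^2$, which implies
$$(2s^2)^\varepsilon\le2. \tag{9}$$
If $n<2s^2$, then $n^{1+\varepsilon}\le4s^2=O(d^4)$, and there is nothing to prove. Otherwise, let $k\ge1$ be the largest integer with $2N=2s^{2k}\le n$. Then $n<2s^2N\le s^{5k}$.

For $d\ge2$, we have $\log_2s\le11d$ and $5(d+4)\le15d$. Hence
$$5(d+4)\log_2s\le165d^2\le t\log_2(4/3),$$
and so $(3/4)^{tk}\le s^{-5k(d+4)}\le n^{-d-4}$. Since $2N\cdot4^k\le n^2$, Lemma 9 lets us take $\eta=2n^{-d-2}$ in Lemma 5. By (8), $g(E)\le N^2\le n^2/4$. An algorithm with $n^d$ calls and ratio $\rho$ therefore satisfies
$$\rho\cdot\mathbb E[g(T)]\le\beta+1=O(h^2b).$$
On the other hand, Lemma 8 gives
$$\mathbb E[g(T)]=\frac{g(P)}{16(h+2)^2}\ge\frac{b\,N\,2^k}{32k\,(h+2)^2}.$$
It follows that $\rho=O\big(h^4k/(N2^k)\big)$. By (9), we have $N^\varepsilon=(s^{2\varepsilon})^k\le2^k$, and consequently
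$$N2^k\ge N^{1+\varepsilon}\ge\Big(\frac n{2s^2}\Big)^{1+\varepsilon}\ge\frac{n^{1+\varepsilon}}{4s^2}.$$
With $h=O(d\log n)$, $k=O(\log n)$, and $s=O(d^2)$, we obtain $\rho=O(d^8\log^5n/n^{1+\varepsilon})$. ∎

*Proof of Lemma 9.* Let $H$ be the set of heaviest elements from Lemma 7. Let $\bar w$ equal $w$ outside $H$ and $0$ on $H$. Neither depends on $z$. Define the *load* of a star $\Sigma$ as
$$\sum_{B\in\Sigma}\frac{\bar w(m(B))}{\bar w(B)},$$
again with $0/0:=0$.

*Claim 1. The load of a fixed star exceeds $b$ with probability at most $(3/4)^{tk}$.*

Let $\Sigma$ be the star of $(u,I)$. For $B\in\Sigma$, let $\pi_B$ be the probability distribution on $B$ that is proportional to $\bar w$, or the uniform distribution if $\bar w(B)=0$. The load is at most $r^k\Phi$, where
$$\Phi:=r^{-k}\sum_{B\in\Sigma}\pi_B(m(B)).$$
We bound the $t$-th moment of $\Phi$. Independently of $z$, draw $t$ independent pairs $(B_1,e_1),\dots,(B_t,e_t)$, where $B_\tau$ is uniform in $\Sigma$ and $e_\tau$ is drawn from $\pi_{B_\tau}$. Then
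$$\mathbb E[\Phi^t]=\Pr\big[e_\tau=m(B_\tau)\text{ for all }\tau\in[t]\big].$$

Let $j^\tau$ be the address of $B_\tau$. For $i\in I$, let $D_i$ be the number of distinct values among $j^1_i,\dots,j^t_i$. Once the pairs are fixed, the event above prescribes $z(i,j_i^\tau)$ for all $i\in I$ and $\tau\in[t]$. Its conditional probability is thus at most $\prod_{i\in I}8^{-D_i}$.

The entries $j_i^\tau$, for $i\in I$ and $\tau\in[t]$, are independent, and each is uniform on $r$ values. Reveal $j_i^1,\dots,j_i^t$ in turn. A new value contributes a factor $1/8$ to $8^{-D_i}$. A repeated value contributes a factor $1$ and has conditional probability at most $t/r$. Hence
$$\mathbb E[\Phi^t]\le\prod_{i\in I}\mathbb E\big[8^{-D_i}\big]\le\Big(\frac18+\frac tr\Big)^{tk}=\Big(\frac9{64}\Big)^{tk}.$$
A load above $b$ requires $\Phi>(12/64)^k$. Markov's inequality now proves Claim 1.

*Claim 2. If all stars have load at most $b$, then there is a standard set $U\supseteq P\cap H$ with $\bar w(U)\ge\bar w(P)/(h+2)$.*

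Call two elements *neighbors* if one lies in the tail and the other in the head of some hyperarc. For $u\in P\cap H$, let $P_u$ be the set of neighbors of $u$ in $P$. Let $K_L$ and $K_R$ consist of the elements of $P\cap L$ and $P\cap R$, respectively, that have no neighbor in $P\cap H$. These at most $h+2$ sets cover $P$, so one of them has $\bar w$-weight at least $\bar w(P)/(h+2)$. Up to exchanging $L$ and $R$, there are two cases.

(i) *The set is $K_R$.* Let $U:=(P\cap H)\cup K_R$. A hyperarc counted by $g(U)$ has an element of $P\cap H$ in its tail. Its head therefore avoids $K_R$ and must meet $P\cap H$. By (8), $g(U)\le g(H)\le h^2\le\beta$.

(ii) *The set is $P_u$ with $u\in L$.* By Lemma 8(i), every element of $P_u$ is the marked element of a head in the star of $(u,I(u))$. This star has load at most $b$. By Lemma 6, it contains at most $b$ heads whose union has $\bar w$-weight at least $\bar w(P_u)$. Let $U$ be the union of these heads and $P\cap H$. Then $|U\cap L|\le h$, and at most $h+b$ addresses occur in $U\cap R$. By (8), $g(U)\le h(h+b)=\beta$.

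This proves Claim 2.

By Claim 1 and a union bound over the stars, the hypothesis of Claim 2 fails with probability at most $2N\cdot4^k\cdot(3/4)^{tk}$. Fix any $z$ for which it holds. The set $H$ is standard because $g(H)\le h^2$. Hence Lemma 7 applies with $\gamma=1/(h+2)$, and $w$ exposes $T$ with conditional probability at most $e^{-h/4}$. Adding the two probabilities completes the proof. ∎

## 5 Conclusion

With polynomially many calls to a linear optimization oracle, the optimal loss is of order $\sqrt{n/\log n}$ as soon as the function is monotone or the family is down-closed. Without either assumption, directed cuts raise it to order $n/\log n$, and directed hypergraph cuts make it superlinear.

The exponent of the general problem remains open. It is at most $3/2$, and it is strictly larger than $1$ for each fixed polynomial budget $n^d$. However, our excess $\varepsilon_d$ tends to zero as $d$ grows, and we do not know whether a single exponent larger than $1$ is unavoidable for all $d$. Moreover, as in [3], our hard families are hidden behind the oracle, so the lower bounds make no claim about explicitly described families.

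## References

[1] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.

[2] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.

[3] S. Bruggmann and R. Zenklusen. Submodular maximization through the lens of linear programming. arXiv:1711.11316, 2017.

[4] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40, 2011.

[5] C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák, and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.* 43, 2014.

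[7] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.

[8] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.* 40, 2011.

[9] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[10] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, 1983.

[13] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. In *Combinatorics (Keszthely, 1976)*, North-Holland, 1978.

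[14] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Comput.* 40, 2011.

[15] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.* 42, 2013.
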